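# A short proof of the conditional independence criterion for skew-normal variates

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Capitanio, Azzalini & Stanghellini (2003) characterized conditional independence between two blocks of a non-singular extended skew-normal vector, given all the other components, through the zeros of the inverse scale matrix and of the shape vector. We prove their criterion by comparing the density at four points and taking one limit. The proof uses no marginal or conditional skew-normal distributions, no matrix identities and no derivatives. We also give a direct proof of their parameter based factorization of the likelihood, for a decomposable graph with the shape vector supported on one clique. For some orderings of the cliques, the conditioning sets in the published factorization need a correction, which is supplied.

Key words: conditional independence graph, cross-product ratio, decomposable graph, parameter based factorization, skew-normal distribution

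## 1. Introduction

In a Gaussian graphical model, conditional independence is read from the zeros of the inverse covariance matrix. Capitanio *et al.* (2003), hereafter CAS, found the corresponding rule for the skew-normal family of Azzalini & Dalla Valle (1996), in its extended form. Two blocks are independent given the remaining components exactly when the relevant block of the inverse scale matrix vanishes and at least one of the two has null shape vector. This criterion, their proposition 1, underlies their theory of skew-normal graphs and the edge test of Capitanio & Pacillo (2008). Zareifard *et al.* (2016) discuss how restrictive it is.

Sufficiency is immediate, and the substance lies in necessity. We know of two earlier routes to it.

The first is the one followed by CAS. They compute the conditional distribution, recognize it as skew-normal, and refer to the independence argument of Azzalini & Capitanio (1999, prop. 6). That argument uses the distributions of linear transforms, and then the assertion that the normal distribution function $\Phi$ of a sum cannot be factorized. A complete version must also exclude cancellation between $\Phi$ and a cross term of the Gaussian exponent.

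The second route uses the local dependence function of Holland & Wang (1987), that is, the mixed second derivative of the log-density. CAS (sect. 2.3) compute it in the bivariate case as a check on the criterion. It yields a proof once one has also shown that $(\log\Phi)''$ is not constant.

The proof given here uses the cross-product ratio, the classical finite counterpart of that derivative; see Whittaker (1990, ch. 2). Our contribution is to evaluate it on a square that grows in the direction of the skewness. The Gaussian part can then tend only to $0$, $1$ or $\infty$, while two skewed coordinates would require a limit strictly between $0$ and $1$. This disposes of non-factorization and of cancellation in one step. Apart from continuity, all that is needed about $\Phi$ is that $0<\Phi<1$ and $\Phi(\infty)=1$.

Section 2 contains this proof, and is complete in itself. Sections 3 and 4 treat the other principal result of CAS, their propositions 8 and 9, on decomposable graphs with the shape vector supported on one clique. There the skewing factor is simply carried along while the Gaussian factor is split into regressions. The Gaussian step is classical (Frydenberg & Lauritzen, 1989; Lauritzen, 1996, ch. 5), and its short proof is included. No result of CAS is used.

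## 2. The extended skew-normal distribution

### 2.1. Definition and notation

Let $V=\{1,\ldots,k\}$, and let $\phi(\cdot\,;\Omega)$ denote the $N(0,\Omega)$ density in the appropriate dimension. Take $\xi,\alpha\in\mathbb R^k$, $\tau\in\mathbb R$ and a positive definite matrix $\Omega$, and put

$$
\eta_i=\alpha_i/\Omega_{ii}^{1/2},\qquad \alpha_0=\tau\,(1+\eta^{\mathrm T}\Omega\eta)^{1/2}. \tag{1}
$$

We write $Y\sim \mathrm{SN}_k(\xi,\Omega,\alpha,\tau)$ when $Y$ has density

$$
f(y)=\phi(y-\xi;\Omega)\,\frac{\Phi\{\alpha_0+\eta^{\mathrm T}(y-\xi)\}}{\Phi(\tau)},\qquad y\in\mathbb R^k. \tag{2}
$$

This integrates to 1, since $\mathbb P\{U_0-\eta^{\mathrm T}U\le\alpha_0\}=\Phi(\tau)$ for independent $U_0\sim N(0,1)$ and $U\sim N_k(0,\Omega)$. The ratio in (2) will be called the *skewing factor*. Entries and blocks of $\Omega^{-1}$ are indicated by superscripts.

### 2.2. Conditional independence

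Recall that, for a partition $(A,B,C)$ of $V$, the relation $Y_A\perp\!\!\!\perp Y_B\mid Y_C$ is equivalent to the existence of functions $g_1,g_2$ such that

$$
f(y)=g_1(y_A,y_C)\,g_2(y_B,y_C)\quad\text{almost everywhere}; \tag{3}
$$

see Lauritzen (1996, sect. 3.1). The set $C$ may be empty.

**Proposition 1** (CAS, proposition 1)

*Let $Y\sim\mathrm{SN}_k(\xi,\Omega,\alpha,\tau)$ and let $(A,B,C)$ be a partition of $V$. Then $Y_A\perp\!\!\!\perp Y_B\mid Y_C$ if and only if*

*(i) $\Omega^{AB}=0$, and*

*(ii) $\alpha_A=0$ or $\alpha_B=0$.*

*Proof.* By translation we may take $\xi=0$. Under (i) the Gaussian factor of (2) has the form (3), and under (ii) the skewing factor is free of $y_A$ or of $y_B$. This proves sufficiency.

Conversely, (3) gives

$$
f(y_A,y_B,y_C)\,f(y_A',y_B',y_C)=f(y_A,y_B',y_C)\,f(y_A',y_B,y_C)
$$

for almost all values of the arguments, hence for all of them, as $f$ is continuous. Fix $i\in A$ and $j\in B$. Let $u=\pm e_i$ and $v=\pm e_j$ be coordinate vectors, with the signs chosen so that $a=\eta^{\mathrm T}u\geq0$ and $b=\eta^{\mathrm T}v\geq0$. Then $f(tu+tv)f(0)=f(tu)f(tv)$ for every real $t$. On substituting (2), this reads

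$$
\exp(\kappa t^2)=\frac{\Phi(\alpha_0+ta+tb)\,\Phi(\alpha_0)}{\Phi(\alpha_0+ta)\,\Phi(\alpha_0+tb)},
\qquad \kappa=u^{\mathrm T}\Omega^{-1}v=\pm\Omega^{ij}. \tag{4}
$$

Let $t\to\infty$. The left side tends to $0$, $1$ or $\infty$. If $a$ and $b$ were both positive, the right side would tend to $\Phi(\alpha_0)\in(0,1)$. Hence $ab=0$. But then the right side is identically 1, so $\kappa=0$.

Thus $\alpha_i\alpha_j=0$ and $\Omega^{ij}=0$ for all $i\in A$ and $j\in B$, which is (i) and (ii). ∎

The proof applies unchanged if $\Phi$ is replaced by any continuous distribution function with values in $(0,1)$, with arbitrary $\alpha_0$ and the appropriate normalizing constant. Neither symmetry nor differentiability is required.

## 3. Graphical models

### 3.1. The conditional independence graph

Taking $A=\{i\}$ and $B=\{j\}$ in proposition 1 gives proposition 2 of CAS.

**Corollary 1**

*Distinct vertices $i,j$ are adjacent in the conditional independence graph of $Y\sim\mathrm{SN}_k(\xi,\Omega,\alpha,\tau)$ if and only if $\Omega^{ij}\ne0$ or $\alpha_i\alpha_j\neq0$. In particular, the set $\{i:\alpha_i\ne0\}$ is complete, and so lies in a clique.*

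Here a clique is a maximal complete set. For a graph $\mathcal G$ on $V$, let $\mathcal P(\mathcal G)$ be the set of positive definite $\Omega$ with $\Omega^{ij}=0$ whenever $i\neq j$ are not adjacent. Write $\mathcal G_H$ for the subgraph induced by $H\subseteq V$. The next lemma removes a block of variables whose shape parameters are null.

**Lemma 1**

*Let $(H,R)$ be a partition of $V$ and let $T\subseteq H$. Suppose that $R\cup T$ is complete in $\mathcal G$ and that no edge joins $R$ to $H\setminus T$. If $\Omega\in\mathcal P(\mathcal G)$ and $\alpha_R=0$, then*

$$
f(y)=f_H(y_H)\,\phi(y_R-\mu-\Gamma y_T;\Lambda), \tag{5}
$$

*where $f_H$ is the $\mathrm{SN}_{|H|}(\xi_H,\Omega_{HH},\alpha_H,\tau)$ density. The map $(\xi,\Omega)\mapsto(\xi_H,\Omega_{HH},\mu,\Gamma,\Lambda)$ is a bijection from $\mathbb R^k\times\mathcal P(\mathcal G)$ onto the set defined by the sole conditions $\Omega_{HH}\in\mathcal P(\mathcal G_H)$ and $\Lambda>0$.*

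*Proof.* Since $\alpha_R=0$, (1) shows that $f$ and $f_H$ have the same skewing factor. Only the Gaussian factor needs attention. The usual regression decomposition is

$$
\phi(y-\xi;\Omega)=\phi(y_H-\xi_H;\Omega_{HH})\,\phi(y_R-\mu-Dy_H;\Lambda),
$$

with $D=\Omega_{RH}(\Omega_{HH})^{-1}$, $\mu=\xi_R-D\xi_H$ and $\Lambda=\Omega_{RR}-D\Omega_{HR}$. It is a bijection between pairs $(\xi,\Omega)$ with $\Omega>0$ and quintuples $(\xi_H,\Omega_{HH},\mu,D,\Lambda)$ with $\Omega_{HH}>0$ and $\Lambda>0$. Comparison of the quadratic terms gives

$$
\Omega^{RH}=-\Lambda^{-1}D,\qquad \Omega^{HH}=(\Omega_{HH})^{-1}+D^{\mathrm T}\Lambda^{-1}D .
$$

The zeros that $\mathcal G$ prescribes in the rows $R$ of $\Omega^{-1}$ therefore say exactly that the columns of $D$ outside $T$ vanish. Call the remaining columns $\Gamma$. Then $D^{\mathrm T}\Lambda^{-1}D$ vanishes outside $T\times T$, and no zeros are prescribed inside $T\times T$. So the zeros prescribed in $\Omega^{HH}$ say exactly that $\Omega_{HH}\in\mathcal P(\mathcal G_H)$. ∎

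Integrating (5) over $y_R$ shows that $f_H$ is the marginal density of $Y_H$. The second factor is thus the conditional density of $Y_R$ given $Y_H$, and also given $Y_T$.

### 3.2. Decomposable graphs

Let $\mathcal G$ be decomposable, with a perfect sequence of cliques $C_1,\ldots,C_m$. This means that, for each $h\ge2$, the separator $S_h=C_h\cap(C_1\cup\cdots\cup C_{h-1})$ lies in $C_{p(h)}$ for some $p(h)<h$. We take $p(h)=h-1$ whenever this is possible.

Joining each $h\geq2$ to $p(h)$ produces the familiar *junction tree* on $\{1,\ldots,m\}$. Its defining property is that the cliques containing any given vertex form a connected subtree. This holds because, from any such clique, repeated application of $p$ leads to the first clique containing the vertex, and passes only through cliques which contain it.

Fix $j\in\{1,\ldots,m\}$. For $h\ne j$, let $h'$ be the neighbour of $h$ on the path to $j$ in the tree, and put

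$$
T_h=C_h\cap C_{h'},\qquad R_h=C_h\setminus T_h. \tag{6}
$$

## 4. Parameter based factorizations

### 4.1. The factorization

Following Cox & Wermuth (1999), a factorization of the likelihood is called parameter based if the factors depend on separate parameters whose joint range is a Cartesian product. Each factor can then be maximized on its own.

Let $\mathcal M_j$ be the model (2) subject to $\Omega\in\mathcal P(\mathcal G)$ and $\alpha_i=0$ for $i\notin C_j$. By corollary 1, every variate (2) with conditional independence graph $\mathcal G$ belongs to some $\mathcal M_j$.

**Proposition 2** (CAS, propositions 8 and 9, with the conditioning sets (6))

*Let $\mathcal G$ be decomposable and let $j\in\{1,\ldots,m\}$. In the model $\mathcal M_j$,*

$$
f(y)=f_{C_j}(y_{C_j})\prod_{h\ne j}\phi(y_{R_h}-\mu_h-\Gamma_hy_{T_h};\Lambda_h). \tag{7}
$$

*The first factor is the marginal density of $Y_{C_j}$, which is skew-normal with parameter $\theta_j=(\xi_{C_j},\Omega_{C_jC_j},\alpha_{C_j},\tau)$. The factor with index $h$ is the conditional density of $Y_{R_h}$ given $Y_{T_h}$, with parameter $\theta_h=(\mu_h,\Gamma_h,\Lambda_h)$.*

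*The map from the parameters of $\mathcal M_j$ to $(\theta_1,\ldots,\theta_m)$ is a bijection onto the product set defined by the sole conditions $\Omega_{C_jC_j}>0$ and $\Lambda_h>0$ for $h\neq j$. Hence, for a random sample, the factorization*

$$
L=L_{C_j}\,L_{V\setminus C_j\mid C_j}=L_{C_j}\prod_{h\neq j}L_{R_h\mid T_h} \tag{8}
$$

*is parameter based.*

*Proof.* We use induction on the size $m$ of the junction tree, the case $m=1$ being trivial. If $m>1$, the tree has a leaf $h\neq j$. A vertex of $R_h$ lies in no clique other than $C_h$, for otherwise it would lie in $C_{h'}$. Hence $\alpha_{R_h}=0$, and no edge joins $R_h$ to $V\setminus C_h$.

Lemma 1, with $R=R_h$, $T=T_h$ and $H=V\setminus R_h$, now splits off the factor with index $h$ together with its free parameter $\theta_h$. Since $C_h\cap H\subseteq C_{h'}$, the cliques of $\mathcal G_H$ are the other $m-1$ cliques, and the tree without $h$ is a junction tree for them. By the lemma, $f_H$ ranges over the model $\mathcal M_j$ for $\mathcal G_H$, so the induction hypothesis applies to it. Finally, (8) is the product of (7) over the observations. ∎

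The same proof covers the regression model in which observation $i$ has location $\beta^{\mathrm T}x_i$. The intercept in (5) becomes $(\beta_R-\beta_T\Gamma^{\mathrm T})^{\mathrm T}x_i$, where the subscripts of $\beta$ select columns. The matrix $\beta_R-\beta_T\Gamma^{\mathrm T}$ then replaces $\beta_R$ as a free parameter.

### 4.2. The conditioning sets

CAS write the factorization as

$$
L_{C_j}\prod_{h<j}L_{C_h\setminus S_{h+1}\mid S_{h+1}}\prod_{h>j}L_{C_h\setminus S_h\mid S_h}. \tag{9}
$$

For $h>j$ we always have $T_h=S_h$. Indeed, iterating $p$ from $j$ never reaches $h$, so $h'=p(h)$. If

$$
S_{h+1}\subseteq C_h\quad\text{for all }h<j, \tag{10}
$$

then also $h'=h+1$ and $T_h=S_{h+1}$ for $h<j$. In this case (8) and (9) coincide.

If (10) fails, (9) is not the likelihood. To see this, note that the sets $C_j$, $C_h\setminus S_{h+1}$ $(h<j)$ and $C_h\setminus S_h$ $(h>j)$ then have total size greater than $\sum_{h\geq1}|C_h|-\sum_{h\ge2}|S_h|=k$. Take a member of $\mathcal M_j$ with independent components, say with $\Omega=I$ and one non-zero $\alpha_i$. For a single observation, (9) equals $\prod_i f_i(y_i)^{n_i}$ with $\sum_i n_i>k$, where $f_i$ is the density of $Y_i$. This differs from $\prod_i f_i(y_i)$.

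For example, let $C_1=\{1,2\}$, $C_2=\{2,3\}$, $C_3=\{1,4\}$ and $j=3$. Then (9) is $L_{\{1,4\}}L_{1|2}L_{\{2,3\}|1}$, which counts the first variable twice, whereas (8) is $L_{\{1,4\}}L_{2|1}L_{3|2}$.

Proposition 2 therefore contains the published formula whenever that formula is valid throughout $\mathcal M_j$. It also establishes the intended conclusion of CAS for every perfect sequence and every $j$.

## References

Azzalini, A. & Capitanio, A. (1999). Statistical applications of the multivariate skew-normal distribution. *J. Roy. Statist. Soc. Ser. B* **61**, 579–602. Full-length version: arXiv:0911.2093.

Azzalini, A. & Dalla Valle, A. (1996). The multivariate skew-normal distribution. *Biometrika* **83**, 715–726.

Capitanio, A., Azzalini, A. & Stanghellini, E. (2003). Graphical models for skew-normal variates. *Scand. J. Statist.* **30**, 129–144.

Capitanio, A. & Pacillo, S. (2008). A Wald's test for conditional independence skew normal graphs. Physica-Verlag, Heidelberg.

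Cox, D. R. & Wermuth, N. (1999). Likelihood factorizations for mixed discrete and continuous variables. *Scand. J. Statist.* **26**, 209–220.

Frydenberg, M. & Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* **76**, 539–555.

Holland, P. W. & Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods* **16**, 863–876.

Lauritzen, S. L. (1996). *Graphical models*. Oxford University Press, Oxford.

Whittaker, J. (1990). *Graphical models in applied multivariate statistics*. Wiley, Chichester.

Zareifard, H., Rue, H., Jafari Khaledi, M. & Lindgren, F. (2016). A skew Gaussian decomposable graphical model. *J. Multivariate Anal.* **145**, 58–72. arXiv:1309.5192.
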